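\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fd}{\mathscr{F}_d}
\newcommand{\Ray}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lv}[1]{\langle #1\rangle}

\title{\textbf{\Large On the intrinsic topology of closed attractors\\ and their basins}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compact attractor determines the shape of its basin of attraction. The topology of a non-compact attractor does not, and the known test for it to be a strong deformation retract of its basin refers to the basin itself. We show that the missing information is the uniform structure of the attractor. Let $A$ be a closed, uniformly stable set that attracts all points of a metric neighbourhood under a semiflow. Assume that the state space is a metric ANR that is uniformly locally contractible along $A$, \textit{e.g.}, a normed space. We determine the homotopy type of the basin from the metric space $A$ alone, and we characterize, again through $A$ alone, when $A$ is a strong deformation retract of it. Such attractors satisfy an intrinsic movability condition. Conversely, a closed set $A\subseteq\R^n$ satisfies this condition if and only if $A\times\{0\}\times\R$ is uniformly asymptotically stable under some smooth vector field on $\R^{2n+2}$.
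\end{abstract}

{\footnotesize
\noindent\textbf{\textit{Keywords}}: attractors, dynamical systems, stability, uniform shape\\
\textbf{\textit{AMS Subject Classification (2020)}}: 37B25, 55P10, 55P55, 93D20}

\section{Introduction}
Jongeneel recently showed that a closed, uniformly asymptotically stable subset $A$ of a separable, locally compact metric space is a strong deformation retract of its basin $B(A)$ precisely when $A\hookrightarrow B(A)$ is an $\Fd$-cofibration \cite[Thm.~4.4]{Jon25}. This condition asks that some metric neighbourhood of $A$ can be deformed onto $A$ inside $B(A)$. It involves the basin, and when it fails, the theorem does not say what the basin looks like. This leads us to the following.

\medskip
\noindent\textbf{Question:} ``\textit{Can we read off from the metric space $(A,d)$ alone what the homotopy type of $B(A)$ is, and whether $B(A)$ deformation retracts onto $A$?}''
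\medskip

In a stabilization problem the target set is given, whereas the feedback and the basin are yet to be found. Under dynamic feedback, even the state space is a design choice. An obstruction phrased in terms of $A$ applies to all these choices at once.

Our attractors are closed, uniformly stable and attract every point of a metric neighbourhood. We assume neither local compactness, separability nor uniform attraction. The results are as follows.
\begin{enumerate}[(i)]
\item \textit{The basin}. To each metric space $A$ we assign a space $\U(A)$. If the state space $X$ is uniformly locally contractible along the attractor $A$, then $B(A)$ is weakly homotopy equivalent to $\U(A)$. No regularity of $A$ is required.
\item \textit{The retraction}. If $X$ is also an absolute neighbourhood retract (ANR), then $A$ is a strong deformation retract of $B(A)$ if and only if $A$ is an ANR and its homotopy groups map bijectively to the inverse limits of those of its Kuratowski thickenings. Among such state spaces, this property and the homotopy type of $B(A)$ are invariant under uniform homeomorphisms of $A$.
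\item \textit{The attractors}. Each attractor as in (i) has an intrinsic property that we call $\Fd$-movability. A closed subset of $\R^n$ has this property if and only if it can be made uniformly asymptotically stable after adding $n+1$ auxiliary states and a clock.
\end{enumerate}
The assumptions on $X$ hold for convex subsets of normed spaces and for Riemannian manifolds whose injectivity radius is bounded away from zero on $A$. Uniform local contractibility cannot be dropped (Example~\ref{ex:cusp}). The cofibration criterion itself is recovered, on every metric space, in the first step of the proof.

For compact attractors, the retraction problem is studied in \cite{MB10,Jon24}, while (i) corresponds to the shape equivalence of attractor and basin, see \cite{Has79,GS93} and, for semiflows, \cite{KR00}. Item (iii) is a counterpart for closed sets of the realization theorem of G\"unther and Segal \cite{GS93}. Lin, Yao and Cao \cite{LYC22} showed by example that the compact theory does not carry over unchanged.

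Our topological tools have a long history. Shape theory for uniform spaces is developed in \cite{AS78,SSG93}. The space $\U(A)$ is a homotopy inverse limit of the kind used in strong shape theory \cite{EH76}, and its description through rays goes back to Quigley's approaching maps \cite{Qui73}. Our movability condition is a uniform variant of Borsuk's strong movability \cite{Bor75}. To our knowledge, these ideas have not been linked to basins of non-compact attractors before.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:ex} contains the running examples. In Section~\ref{sec:main} we prove the main result, Theorem~\ref{thm:main}, and the realization result, Theorem~\ref{thm:converse}. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{General topology}
Maps between spaces are continuous. Let $A$ be a non-empty subset of a metric space $(Y,d)$. We write $B_r(y)$ for open balls and set
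\[
|y|_A:=d(y,A),\qquad N_\varepsilon(Y):=\{y\in Y\mid |y|_A<\varepsilon\}.
\]
A \textit{uniform homeomorphism} is a bijection that is uniformly continuous in both directions.

\begin{definition}[Uniform local contractibility]
The space $Y$ is uniformly locally contractible (ULC) along $A$ when for each $\varepsilon>0$ there is a $\delta\in(0,\varepsilon]$ such that $B_\delta(p)\hookrightarrow B_\varepsilon(p)$ is null-homotopic for all $p\in A$.
\end{definition}

A \textit{weak equivalence} is a map that is bijective on $\pi_0$ and on all homotopy groups. Equivalently, $q:Z\to Z'$ is a weak equivalence when the following holds for all $k\geq0$: given $f:\mathbb{D}^k\to Z'$ and $g:\mathbb{S}^{k-1}\to Z$ with $q\circ g=f$ on $\mathbb{S}^{k-1}$, we can extend $g$ over $\mathbb{D}^k$ so that $q\circ g$ is homotopic to $f$ relative to $\mathbb{S}^{k-1}$, \textit{e.g.}, see \cite[Ch.~9]{May99}.

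\subsection{Retraction theory and cofibrations}
The set $A$ is a \textbf{\textit{strong deformation retract}} of $Y$ when $\mathrm{id}_Y$ is homotopic, relative to $A$, to a map into $A$. For closed $A$, the inclusion $A\hookrightarrow Y$ is an \textbf{\textit{$\Fd$-cofibration}} when, for some $\varepsilon>0$, the inclusion $N_\varepsilon(Y)\hookrightarrow Y$ is homotopic, relative to $A$, to a map into $A$. This is the form given in \cite[Rem.~2.11, Thm.~2.12]{Jon25}.

A metric space is an \textbf{\textit{ANR}} when it is a neighbourhood retract of each metric space in which it is embedded as a closed set. Manifolds and convex subsets of normed spaces are examples. We use three classical facts, see \cite{Hu65,FP90} and \cite[Cor.~0.20, Thm.~4.5]{Hat02}.
\begin{enumerate}[(R1)]
\item Open subsets and retracts of ANRs are ANRs, and each ANR has the homotopy type of a CW complex.
\item A weak equivalence between spaces of CW homotopy type is a homotopy equivalence. Two such spaces that map by weak equivalences to a common space are homotopy equivalent.
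\item If $A$ and $Y$ are ANRs, $A$ is closed in $Y$ and $A\hookrightarrow Y$ is a homotopy equivalence, then $A$ is a strong deformation retract of $Y$.
\end{enumerate}

\subsection{Rays and thickenings}
A \textbf{\textit{ray}} in $Y$ is a map $\gamma:[0,\infty)\to Y$ with $|\gamma(t)|_A\to0$ as $t\to\infty$. We give the set $\Ray(Y)$ of rays the metric
\[
\rho(\gamma,\gamma'):=\sup_{t\geq0}\min\{e^{-t},d(\gamma(t),\gamma'(t))\}+\sup_{t\geq0}\big||\gamma(t)|_A-|\gamma'(t)|_A\big|,
\]
and we let $c:A\to\Ray(Y)$ send a point to its constant ray.

\begin{lemma}[Families of rays]\label{lem:family}
Let $Z$ be a topological space. Then $z\mapsto F(z,\cdot)$ is a continuous map $Z\to\Ray(Y)$ if and only if $F:Z\times[0,\infty)\to Y$ is continuous and
\begin{itemize}
\item[$(*)$] for all $z\in Z$ and $\varepsilon>0$ there are a neighbourhood $U$ of $z$ and a $t_0$ such that $|F|_A<\varepsilon$ on $U\times[t_0,\infty)$.
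\end{itemize}
\end{lemma}
\begin{proof}
The first term of $\rho$ induces the compact-open topology, so continuity for this term is continuity of $F$. Continuity for the second term implies $(*)$. Conversely, $(*)$ controls the second term on $[t_0,\infty)$, and continuity of $F$ controls it on $[0,t_0]$.
\end{proof}

Let $E:=\ell^\infty(A)$, fix $p_0\in A$ and define Kuratowski's map $\kappa:Y\to E$ by $\kappa(y)(p):=d(y,p)-d(p_0,p)$. It is $1$-Lipschitz, and evaluation at $p$ shows that
\begin{equation}\label{eq:kappa}
\|\kappa(y)-\kappa(p)\|=d(y,p)\qquad\text{for all }y\in Y,\ p\in A.
\end{equation}
We identify $A$ with $\kappa(A)$, so that $|\kappa(y)|_A=|y|_A$.

\begin{definition}[Universal basin]
The thickenings of $A$ are the sets $T_\varepsilon(A):=N_\varepsilon(E)$. The universal basin of $A$ is $\U(A):=\Ray(E)$.
\end{definition}

These spaces depend on $(A,d)$ only, since a change of $p_0$ is a translation of $E$. Although the proofs do not use it, we point out that $T_\varepsilon(A)$ is homotopy equivalent to the Vietoris--Rips complex whose simplices are the finite subsets of $A$ of diameter less than $2\varepsilon$ \cite[Sec.~2.2]{LMO}.

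\subsection{Dynamical systems and stability}
Let $\varphi:X\times\R_{\geq0}\to X$ be a continuous semiflow on a metric space $X$, with time-$t$ maps $\varphi^t$. A non-empty closed set $A\subseteq X$ is \textbf{\textit{uniformly stable}} when for each $\varepsilon>0$ there is a $\delta(\varepsilon)\in(0,\varepsilon]$ such that orbits starting in $N_{\delta(\varepsilon)}(X)$ stay in $N_\varepsilon(X)$. We call $A$ a \textbf{\textit{closed attractor}} when, in addition, its basin
\[
B(A):=\{x\in X\mid |\varphi^t(x)|_A\to0\text{ as }t\to\infty\}
\]
contains $N_a(X)$ for some $a>0$. If the convergence is uniform on some $N_a(X)$, then $A$ is \textbf{\textit{uniformly asymptotically stable}}. This is strictly stronger \cite[Ex.~2.17]{Jon25}.

\begin{lemma}[Attraction is locally uniform]\label{lem:local}
Let $A$ be a closed attractor. Then $B(A)$ is open and $\varphi$ satisfies $(*)$ with $Z=B(A)$. In particular, compact subsets of $B(A)$ are attracted uniformly.
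\end{lemma}
\begin{proof}
Given $x\in B(A)$ and $\varepsilon>0$, put $\delta:=\min\{a,\delta(\varepsilon)\}$ and pick $t_0$ with $\varphi^{t_0}(x)\in N_\delta(X)$. The open set $U:=(\varphi^{t_0})^{-1}(N_\delta(X))$ lies in $B(A)$ and is as required.
\end{proof}

\section{A theorem by Jongeneel and two half-lines}\label{sec:ex}
We start from the following result.

\begin{theorem}[{\cite[Thm.~4.4]{Jon25}}]\label{thm:Jon}
Let $X$ be a separable, locally compact metric space and let $A\subseteq X$ be closed and uniformly asymptotically stable. Then $B(A)$ strongly deformation retracts onto $A$ exactly when $A\hookrightarrow B(A)$ is an $\Fd$-cofibration.
\end{theorem}

Two examples delimit what an intrinsic version can say. Both should be compared with the straight half-line $\{0\}\times\R_{\geq0}\subseteq\R^m\times\R$, which is uniformly asymptotically stable under $\dot x=-x$, $\dot s=1$, with contractible basin. The first shows that the topology of $A$ is far from sufficient.

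\begin{example}[A half-line with a prescribed basin]\label{ex:dense}
Let $L\subseteq\R^m$ be a compact, connected, $m$-dimensional smooth submanifold with boundary. Every finite connected complex is homotopy equivalent to such an $L$. Put $d_L:=d(\cdot,L)$ and take $r>0$ so small that $d_L$ is smooth on $\{0<d_L<2r\}$ and $O:=\{d_L<r\}$ deformation retracts onto $L$. Let $\psi$ be smooth, positive on $(0,r)$ and zero elsewhere.

Choose a smooth curve $q:\R\to\operatorname{int}L$ such that, for each $\varepsilon>0$, the arc $q([s,s+\varepsilon])$ is $\varepsilon$-dense in $L$ for all large $s$. Choose a smooth $w(x,s)$ that vanishes for $x\notin\operatorname{int}L$ and satisfies $w(q(s),s)=q'(s)$. Consider
\[
\dot x=-\psi(d_L(x))\nabla d_L(x)+w(x,s),\quad \dot s=1,\qquad A:=\{(q(s),s)\mid s\geq0\}.
\]
The closed set $A$ is a forward invariant, smoothly embedded half-line, and $\dot d_L=-\psi(d_L)$ along solutions. For each $\varepsilon>0$ there is an $S$ with $L\times[S,\infty)\subseteq N_{\varepsilon/2}(\R^{m+1})$. Hence $N_{r/2}(\R^{m+1})$ is attracted uniformly. Moreover, a solution that starts close enough to $A$ remains $\varepsilon$-close: while $s\leq S$ by continuous dependence on a compact set, and afterwards because $d_L$ does not increase. So $A$ is uniformly asymptotically stable, and $B(A)=O\times\R$ is homotopy equivalent to $L$.\hfill$\circ$
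\end{example}

The second example, a variation on \cite[\S4.2]{LYC22}, shows that even the metric of $A$ is insufficient if nothing is asked of $X$.

\begin{example}[A half-line in a cusp]\label{ex:cusp}
Give $X:=\mathbb{S}^1\times\R$ the complete Riemannian metric $e^{-2s}d\theta^2+ds^2$, and let $\dot\theta=0$, $\dot s=1$. The set $A:=\{\theta_0\}\times\R_{\geq0}$ is isometric to the straight half-line. It is uniformly stable, as each $\varphi^t$ is $1$-Lipschitz and maps $A$ into itself. Since $|(\theta,s)|_A\leq\pi e^{-s}$ for $s\geq0$, it is uniformly asymptotically stable with the non-contractible basin $X$. Here, $X$ is an ANR, but it is not ULC along $A$.\hfill$\circ$
\end{example}

\section{Closed attractors and their universal basins}\label{sec:main}

\subsection{Main results}
We first remove the dynamics from the problem, and then the state space.

\begin{lemma}[The basin is a space of rays]\label{lem:rays}
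Let $A$ be a closed attractor in a metric space $X$.
\begin{enumerate}[(i)]
\item For each $\varepsilon\in(0,a]$ there is a homotopy $\Phi^\varepsilon_s:B(A)\to B(A)$, relative to $A$, from the identity to a map into $N_\varepsilon(X)$, that keeps each point on its forward orbit.
\item The map $o:B(A)\to\Ray(X)$ given by $o(x)(t):=\varphi^{t|x|_A}(x)$ extends $c$ and is a homotopy equivalence relative to $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $o=c$ on $A$. The map $o$ is continuous by Lemma~\ref{lem:family}: condition $(*)$ follows from Lemma~\ref{lem:local} at points outside $A$, and from uniform stability at points of $A$.

(i) The function $m(\gamma,t):=\sup_{u\geq t}|\gamma(u)|_A$ is continuous on $\Ray(X)\times[0,\infty)$, non-increasing in $t$, and tends to $0$ as $t\to\infty$. Hence the strictly decreasing function $t\mapsto m(\gamma,t)-\varepsilon t/(1+t)$ has a unique zero $\theta_\varepsilon(\gamma)\geq0$, which depends continuously on $\gamma$. From time $\theta_\varepsilon(\gamma)$ onwards, $\gamma$ lies in $N_\varepsilon(X)$. Set $\Phi^\varepsilon_s(x):=o(x)\big(s\,\theta_\varepsilon(o(x))\big)$.

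(ii) Define $e:\Ray(X)\to B(A)$ by $e(\gamma):=\gamma(\theta_a(\gamma))$. Then $e\circ o=\Phi_1^a$, which is homotopic to the identity. To treat $o\circ e$, first deform $\gamma$ through the rays $\gamma(s\theta_a(\gamma)+\cdot)$, $s\in[0,1]$, to a ray $\beta$ that lies in $N_a(X)$ and starts at $e(\gamma)$. For $u\in[0,\infty]$, set
\[
\beta_u(t):=\begin{cases}\beta(t)&t\leq u,\\ o(\beta(u))(t-u)&t\geq u.\end{cases}
\]
Then $\beta_\infty=\beta$ and $\beta_0=o(e(\gamma))$. The value $\beta_u(t)$ is continuous in $(\beta,u,t)$, so it remains to check $(*)$. For finite $u$, it follows from the continuity of $o$. For $u=\infty$, choose $t_0$ and a neighbourhood of $\beta$ whose rays lie in $N_{\delta(\varepsilon)}(X)$ from time $t_0$ onwards. On that neighbourhood, $|\beta_u(t)|_A<\varepsilon$ whenever $u>t_0$ and $t\geq t_0$. All these homotopies are stationary on $A$ and on $c(A)$, respectively.
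\end{proof}

The next lemma is the classical extension over skeleta, \textit{cf}.~\cite{Hu65}, with pointwise control.

\begin{lemma}[From thickenings to the state space]\label{lem:approx}
Let $Y$ be ULC along $A$ and let $k\geq0$. There are $r>0$ and a non-decreasing $\Omega:(0,r]\to(0,\infty)$, with $\Omega(\mu)\geq\mu$ and $\Omega(0+)=0$, such that the following holds. Let $P$ be a locally finite simplicial complex of dimension at most $k$, with subcomplex $Q$. Let $F:P\to E$, $G:Q\to Y$ and $\xi:P\to(0,r]$ be maps with $\kappa\circ G=F|_Q$ and $|F|_A<\xi$. Then $G$ extends over $P$ so that, for all $z\in P$, the segment from $F(z)$ to $\kappa(G(z))$ lies in $T_{\Omega(\xi(z))}(A)$. In particular, $|G(z)|_A<\Omega(\xi(z))$.
\end{lemma}
\begin{proof}
There is a non-decreasing function $\omega$, defined for small $\mu>0$, with $\omega(\mu)\geq\mu$ and $\omega(0+)=0$, such that $B_\mu(p)$ contracts in $B_{\omega(\mu)}(p)$ for all $p\in A$. Put
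\[
\omega_0(\mu):=\mu,\qquad\omega_j(\mu):=\omega(\omega_{j-1}(\mu)+2\mu),\qquad\Omega(\mu):=\omega_k(2\mu),
\]
and take $r$ so small that $\Omega$ is defined on $(0,r]$.

The open sets $\{z\mid\|F(z)-p\|<\xi(z)\}$, $p\in A$, cover $P$. A complex has a subdivision finer than any given open cover \cite[\S16]{Mun84}. We may thus assume that for each simplex $\sigma$ we have $\mu_\sigma:=\max_\sigma\xi\leq2\min_\sigma\xi$, and $\|F-p_\sigma\|<\mu_\sigma$ on $\sigma$ for some $p_\sigma\in A$. We extend $G$ by induction on $j=\dim\sigma$ so that
\[
G(\sigma)\subseteq B_{\omega_j(\mu_\sigma)}(p_\sigma).
\]
On $Q$ this holds by \eqref{eq:kappa}. A vertex $\sigma$ outside $Q$ is sent to $p_\sigma$. If $\sigma'$ is a proper face of $\sigma$, then $\mu_{\sigma'}\leq\mu_\sigma$ and $d(p_{\sigma'},p_\sigma)<2\mu_\sigma$. So $G(\partial\sigma)$ lies in the ball of radius $\omega_{j-1}(\mu_\sigma)+2\mu_\sigma$ around $p_\sigma$, and $G$ extends over $\sigma$ as required. Finally, for $z\in\sigma$, both $F(z)$ and $\kappa(G(z))$ lie in the open ball of $E$ with centre $p_\sigma$ and radius $\omega_k(\mu_\sigma)\leq\Omega(\xi(z))$, which is convex.
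\end{proof}

\begin{lemma}[Rays are intrinsic]\label{lem:weak}
If $Y$ is ULC along $A$, then composition with $\kappa$ is a weak equivalence $\Ray(Y)\to\U(A)$.
\end{lemma}
\begin{proof}
Consider continuous families of rays $F:\mathbb{D}^k\times[0,\infty)\to E$ and $G:\mathbb{S}^{k-1}\times[0,\infty)\to Y$ such that $F$ extends $\kappa\circ G$. By $(*)$ and compactness, $\xi(t):=e^{-t}+\max_z|F(z,t)|_A$ tends to $0$. Take $r$ and $\Omega$ for dimension $k+1$, and $t_0>0$ with $\xi\leq r$ on $[t_0,\infty)$. Lemma~\ref{lem:approx} extends $G$ over $\mathbb{D}^k\times[t_0,\infty)$. We extend further by retracting $\mathbb{D}^k\times[0,t_0]$ onto $(\mathbb{S}^{k-1}\times[0,t_0])\cup(\mathbb{D}^k\times\{t_0\})$.

The straight-line homotopy from $F$ to $\kappa\circ G$ is stationary over $\mathbb{S}^{k-1}$, and at times $t\geq t_0$ it stays within distance $\Omega(\xi(t))\to0$ of $A$. By Lemma~\ref{lem:family}, both $G$ and this homotopy are continuous families of rays.
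\end{proof}

Below, inverse limits are taken as $\varepsilon\downarrow0$, along the inclusions.

\begin{lemma}[Homotopy groups of the basin]\label{lem:limit}
Let $A$ be a closed attractor and let $X$ be ULC along $A$. For all $k\geq0$ and $p\in A$, the inclusions and $\kappa$ induce bijections
\[
\pi_k(B(A),p)\longleftarrow\varprojlim\pi_k(N_\varepsilon(X),p)\longrightarrow\varprojlim\pi_k(T_\varepsilon(A),p).
\]
\end{lemma}
\begin{proof}
We omit $p$, $X$ and $A$ where possible. For $\varepsilon\leq a$, let $i_\varepsilon:\pi_k(N_\varepsilon)\to\pi_k(B(A))$ be induced by inclusion, and let $j_\varepsilon:\pi_k(B(A))\to\pi_k(N_\varepsilon)$ be induced by $\Phi^\varepsilon_1$. Then $i_\varepsilon j_\varepsilon$ is the identity. For $\delta\leq\delta(\varepsilon)$, the homotopy $\Phi^\varepsilon_s$ keeps $N_\delta$ inside $N_\varepsilon$, so $j_\varepsilon i_\delta$ is induced by $N_\delta\hookrightarrow N_\varepsilon$. As every $i_\delta$ is onto, the maps $j_\varepsilon$ are compatible with the inclusions. Together they invert the left arrow.

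For the right arrow, take $\Omega$ for dimension $k+1$ and $\delta$ with $\Omega(\delta)\leq\varepsilon$. We apply Lemma~\ref{lem:approx} twice, with $\xi\equiv\delta$. With $P=\mathbb{S}^k$ and $Q=\{*\}$, it shows that the image of $\pi_k(T_\delta)$ in $\pi_k(T_\varepsilon)$ is contained in that of $\pi_k(N_\varepsilon)$. With $P=\mathbb{S}^k\times[0,1]$ and $Q=(\mathbb{S}^k\times\{0,1\})\cup(\{*\}\times[0,1])$, it shows that two classes in $\pi_k(N_\delta)$ that agree in $\pi_k(T_\delta)$ also agree in $\pi_k(N_\varepsilon)$.

The second fact gives injectivity. Given a compatible family $(y_\varepsilon)$ on the right, the first fact lets us lift $y_\delta$ to $\pi_k(N_\delta)$. By the second, the image $x_\varepsilon\in\pi_k(N_\varepsilon)$ of this lift depends neither on the lift nor on $\delta$. The family $(x_\varepsilon)$ is therefore compatible, and it maps to $(y_\varepsilon)$.
\end{proof}

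\begin{lemma}[Uniform invariance]\label{lem:invariance}
A uniform homeomorphism $f:A\to A'$ induces a homotopy equivalence $\U(A)\to\U(A')$ that sends $c(p)$ to $c(f(p))$.
\end{lemma}
\begin{proof}
We extend $f$ to $\bar f:E\to\ell^\infty(A')$ by Dugundji's method \cite{Dug51}. On the closure $\bar A\subseteq E$, extend by uniform continuity. On $E\setminus\bar A$, take a locally finite partition of unity $(\psi_p)_{p\in A}$ subordinate to the sets $\{y\mid\|y-p\|<2|y|_A\}$, and put $\bar f(y):=\sum_p\psi_p(y)f(p)$. If $\psi_p(y)>0$ and $q\in A$, then $d(p,q)\leq3\|y-q\|$. Hence
\[
\|\bar f(y)-f(q)\|\leq\omega_f(3\|y-q\|)\qquad\text{for all }y\in E,\ q\in A,
\]
where $\omega_f$ is the modulus of continuity of $f$, with values in $[0,\infty]$. So $\bar f$ is continuous, also on $\bar A$, and $|\bar f(y)|_{A'}\to0$ uniformly as $|y|_A\to0$. By Lemma~\ref{lem:family}, $\bar f$ induces a map $\U(A)\to\U(A')$.

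Do the same for $g:=f^{-1}$. Then $\|\bar g(\bar f(y))-q\|\leq\omega_g(3\omega_f(3\|y-q\|))$, so the whole segment from $y$ to $\bar g(\bar f(y))$ approaches $A$ uniformly as $|y|_A\to0$. Thus the straight-line homotopy between $\bar g\circ\bar f$ and the identity passes to $\U(A)$. The same holds for $\bar f\circ\bar g$.
\end{proof}

\begin{theorem}[The basin is determined by the attractor]\label{thm:main}
Let $A$ be a closed attractor of a semiflow on a metric space $X$.
\begin{enumerate}[(i)]
\item $B(A)$ is homotopy equivalent to $\Ray(X)$, relative to $A$. Moreover, $A$ is a strong deformation retract of $B(A)$ if and only if $A\hookrightarrow B(A)$ is an $\Fd$-cofibration.
\item If $X$ is ULC along $A$, then $c:A\to\U(A)$ extends to a weak equivalence $B(A)\to\U(A)$, and $\pi_k(B(A),p)\cong\varprojlim\pi_k(T_\varepsilon(A),p)$ for all $k\geq0$ and $p\in A$.
\item If $X$ is an ANR that is ULC along $A$, then $A$ is a strong deformation retract of $B(A)$ if and only if $A$ is an ANR and
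\begin{equation}\label{eq:criterion}
\pi_k(A,p)\to\varprojlim\pi_k(T_\varepsilon(A),p)\ \text{ is bijective for all }k\geq0,\ p\in A.
\end{equation}
Likewise, $A\hookrightarrow B(A)$ is a homotopy equivalence if and only if $A$ has the homotopy type of a CW complex and \eqref{eq:criterion} holds.
\item Let $A\subseteq X$ and $A'\subseteq X'$ both be as in (iii), for any two semiflows, and let $A$ and $A'$ be uniformly homeomorphic. Then their basins are homotopy equivalent, and $A$ is a strong deformation retract of its basin if and only if $A'$ is.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The first claim is Lemma~\ref{lem:rays}(ii). A strong deformation retraction of $B(A)$ restricts to the required deformation of $N_a(X)$. Conversely, given a deformation of $N_\varepsilon(X)$ into $A$, within $B(A)$ and relative to $A$, where we may take $\varepsilon\leq a$, precede it by $\Phi^\varepsilon_s$.

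(ii) This follows from Lemmas~\ref{lem:rays}, \ref{lem:weak} and~\ref{lem:limit}.

(iii) The bijections in Lemma~\ref{lem:limit} commute with the maps from $\pi_k(A,p)$. So \eqref{eq:criterion} holds if and only if $A\hookrightarrow B(A)$ is a weak equivalence. As $B(A)$ is open in $X$, it is an ANR. In both statements, necessity now follows from (R1), and sufficiency from (R1)--(R3).

(iv) By (ii) and Lemma~\ref{lem:invariance}, both basins map by weak equivalences to $\U(A')$, so (R2) applies. By (ii), $A\hookrightarrow B(A)$ is a weak equivalence if and only if $c:A\to\U(A)$ is. This property passes between $A$ and $A'$ by Lemma~\ref{lem:invariance}, and being an ANR is a topological property. Now use (iii).
\end{proof}

\begin{example}[Example~\ref{ex:dense} continued: an obstruction to global stabilization]\label{ex:obstruction}
Suppose that $L$ is not contractible. The half-line $A$ is a strong deformation retract of $\R^{m+1}$, so the conclusion of Theorem~\ref{thm:Jon} is consistent with $A$ being a global attractor of some other semiflow. Theorem~\ref{thm:main}(iv) excludes this. Whenever a uniformly homeomorphic copy of $A$ is a closed attractor in a normed space, of any dimension, its basin is homotopy equivalent to $L$.\hfill$\circ$
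\end{example}

\subsection{Which closed sets are attractors?}
So far, a semiflow was given. We now characterize its existence, up to auxiliary states and a clock.

\begin{definition}[$\Fd$-movability]\label{def:movable}
The set $A$ is $\Fd$-movable in $Y$ when for all $k\geq0$ and $\varepsilon>0$ there is a $\delta>0$ such that for each $\eta>0$ there is an $\eta'>0$ with the following property. Every map $f:(P,Q)\to(N_\delta(Y),N_{\eta'}(Y))$ from a finite simplicial pair of dimension at most $k$ is homotopic in $N_\varepsilon(Y)$, relative to $Q$, to a map into $N_\eta(Y)$. The metric space $A$ is $\Fd$-movable when this holds for $Y=E$.
\end{definition}

Instead of fixing $Q$, it suffices that the homotopy $H$ keeps $Q$ inside $N_\eta(Y)$. Indeed, $H$ then keeps a neighbourhood of $Q$ there, and we can pass to $H(z,s\chi(z))$, where $\chi:P\to[0,1]$ is $0$ on $Q$ and $1$ outside that neighbourhood.

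\begin{lemma}[Attractors are $\Fd$-movable]\label{lem:movable}
A closed attractor $A\subseteq X$ is $\Fd$-movable in $X$. Moreover, if a metric space $Y$ is ULC along a subset $A$, then $A$ is $\Fd$-movable in $Y$ if and only if it is $\Fd$-movable in $E$.
\end{lemma}
\begin{proof}
For the first claim, take $\delta:=\min\{a,\delta(\varepsilon)\}$, $\eta':=\delta(\eta)$ and $H(z,s):=\varphi^{st_0}(f(z))$, with $t_0$ large (Lemma~\ref{lem:local}). For the second, take $\Omega$ for dimension $k+1$.

Suppose that $A$ is $\Fd$-movable in $E$. Choose $\varepsilon_1$ with $\Omega(2\varepsilon_1)\leq\varepsilon$ and then $\eta_1\leq\varepsilon_1$ with $\Omega(2\eta_1)\leq\eta$. Let $\delta,\eta'$ correspond to $\varepsilon_1,\eta_1$ in $E$. Given $f$ with values in $Y$, let $F$ be the resulting homotopy of $\kappa\circ f$. Apply Lemma~\ref{lem:approx} with $\xi:=|F|_A+\eta_1$ and $G(z,s):=f(z)$ on $(P\times\{0\})\cup(Q\times[0,1])$. The extension is the required homotopy.

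Suppose that $A$ is $\Fd$-movable in $Y$, and let $\delta_1\leq\varepsilon$ and $\eta_1'\leq\eta$ correspond to $\varepsilon,\eta$ in $Y$. Choose $\delta$ with $\Omega(2\delta)\leq\delta_1$ and then $\eta'\leq\delta$ with $\Omega(2\eta')\leq\eta'_1$. Given $f:(P,Q)\to(T_\delta(A),T_{\eta'}(A))$, apply Lemma~\ref{lem:approx} with empty subcomplex and $\xi:=|f|_A+\eta'$. It yields $G:(P,Q)\to(N_{\delta_1}(Y),N_{\eta_1'}(Y))$. Move $f$ along segments to $\kappa\circ G$, and continue with the image under $\kappa$ of the homotopy of $G$. This takes place in $T_\varepsilon(A)$, keeps $Q$ in $T_\eta(A)$ and ends in $T_\eta(A)$.
\end{proof}

To go back, we must turn homotopies, whose tracks may cross, into solutions of a differential equation. We do so by storing the initial point in auxiliary states, in the spirit of Klee's graph trick \cite{Kle55}. One further state records its distance to $A$, which is what gives stability. For closed $A\subseteq\R^n$ and $z=(x,y,\ell)\in\R^n\times\R^n\times\R$, put
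\[
\lv z:=\max\{|x|_A,\|y\|,|\ell|\}.
\]
Up to a factor of at most $\sqrt3$, this is the distance from $z$ to $A\times\{0\}$. A \textit{modulus} is a non-decreasing function $\alpha:\R_{\geq0}\to\R_{\geq0}$ with $\alpha(0+)=0$.

\begin{lemma}[Steering compact sets]\label{lem:steer}
Let $A\subseteq\R^n$ be closed and $\Fd$-movable in $\R^n$. There are $b>0$ and a modulus $\beta$, with $\beta(t)\geq t$, such that the following holds. For each compact $K\subseteq\{\lv z\leq b\}$ and each $\eta>0$ there is a smooth vector field $g(z,u)$, compactly supported in $\R^{2n+1}\times(0,1)$, such that all solutions of $\dot z=g(z,u)$ satisfy
\begin{enumerate}[(i)]
\item $\lv{z(v)}\leq\beta(\lv{z(u)})$ for $0\leq u\leq v\leq1$; and
\item $\lv{z(1)}<\eta$ if $z(0)\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Step 1: homotopies with a fixed modulus.} Write $N_\varepsilon:=N_\varepsilon(\R^n)$, and let $\delta[\varepsilon]$ and $\eta'[\varepsilon,\eta]$ be as in Definition~\ref{def:movable} for $k=n$. Choose recursively a strictly decreasing sequence $\varepsilon_j\to0$ with
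\[
\varepsilon_0=1,\qquad\varepsilon_{j+1}\leq\delta[\varepsilon_j],\qquad\varepsilon_{j+3}\leq\eta'[\varepsilon_j,\varepsilon_{j+2}].
\]
Let $P\subseteq N_{\varepsilon_1}$ be a compact polyhedron with inclusion $f_0$. Given $f_j:P\to N_{\varepsilon_{j+1}}$, subdivide $P$ so that $f_j$ maps the union $Q_j$ of all simplices meeting $\{|f_j|_A\leq\varepsilon_{j+4}\}$ into $N_{\varepsilon_{j+3}}$. Then deform $f_j$ in $N_{\varepsilon_j}$, relative to $Q_j$, to a map $f_{j+1}:P\to N_{\varepsilon_{j+2}}$.

A point with $|x|_A\leq\varepsilon_{i+4}$ is at rest during the steps $j\leq i$, and stays in $N_{\varepsilon_{i+1}}$ afterwards. Define a modulus by $\alpha(t):=\inf\{\varepsilon_{i+1}\mid i\geq0,\ t\leq\varepsilon_{i+4}\}$ for $t\leq\varepsilon_4$, and $\alpha(t):=1$ otherwise. It does not depend on $P$. For any $\tau>0$, finitely many steps give a homotopy $h_u$ of the inclusion of $P$ with $|h_u(x)|_A\leq\alpha(|x|_A)$ and $|h_1(x)|_A<\tau$.

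\textit{Step 2: the vector field.} Put $b:=\varepsilon_1/2$ and
\[
\alpha_1(t):=\alpha(t)+3t,\qquad\alpha_2:=\alpha_1\circ\alpha_1,\qquad\beta(t):=\alpha_2(2t).
\]
Given $K$ and $\eta$, fix $\tau>0$ with $\alpha_2(\tau)<\eta$. Let $K'$ be the projection of $K$ to the $x$-space, and let $P\subseteq N_{\varepsilon_1}$ be a compact polyhedron with $K'\subseteq\operatorname{int}P$. Approximate the displacement $h_u(x)-x$ of Step~1 by a smooth $w(x,u)$, and replace $h_u(x)$ by $x+w(x,u)-w(x,0)$. This gives a smooth $h:\R^n\times[0,1]\to\R^n$ with $h_0=\mathrm{id}$ and
\[
|h_u(x)|_A\leq\alpha(|x|_A)+\tau,\qquad|h_1(x)|_A<\tau\qquad\text{for }x\in P.
\]
Choose a smooth $\lambda$ with $|x|_A<\lambda(x)<|x|_A+\tau$, and $\mu>0$ with $\mu\|x\|\leq\tau$ on $P$. We run four phases, each for $u\in[0,1]$:
\begin{align*}
&\text{1 and 4 (erase):}&&\dot x=0,\qquad(\dot y,\dot\ell)=-C\chi_1(z)\,(y,\ell),\\
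&\text{2 (record):}&&\dot x=0,\qquad(\dot y,\dot\ell)=\chi_2(z)\,(\mu x,\lambda(x)),\\
&\text{3 (replay):}&&\dot x=\chi_3\big(x-h_u(y/\mu)\big)\,\chi_4(y,\ell)\,\partial_uh_u(y/\mu),\qquad(\dot y,\dot\ell)=0.
\end{align*}
The $\chi_i$ are smooth, compactly supported and $[0,1]$-valued, and we choose them as follows.
\begin{itemize}
\item $\chi_2$ is supported in $\{x\in P\}$ and equals $1$ on $\{(x,u\mu x,u\lambda(x))\mid x\in K',\ u\in[0,1]\}$.
\item $\chi_3$ is supported in $B_\tau(0)$, and $\chi_3(0)=1$.
\item $\chi_4$ is supported in the open set $W:=\{(y,\ell)\mid y/\mu\in\operatorname{int}P,\ |y/\mu|_A<\ell\}$ and equals $1$ on its compact subset $\{(\mu x,\lambda(x))\mid x\in K'\}$.
\end{itemize}
For $x\in K'$, phases 2 and 3 carry $(x,0,0)$ to $(h_1(x),\mu x,\lambda(x))$. Hence they carry a compact neighbourhood $O$ of $K'\times\{0\}$ onto a compact set $O'\subseteq\{|x|_A<\tau\}$. Let $\chi_1=1$ on a ball around the origin that contains $K\cup O'$. Take $C$ so large that phase 1 maps $K$ into $O$ and phase 4 maps $O'$ into $\{\lv z<\tau\}$. The four phases then carry $K$ into $\{\lv z<\tau\}$.

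\textit{Step 3: the estimate.} Consider any solution and times $u\leq v$ in a single phase, and put $t:=\max\{\lv{z(u)},\tau\}$. In phases 1 and 4, $\lv z$ does not increase. In phase 2, $\lv{z(v)}\leq3t$. In phase 3, suppose that the solution moves during $[u,v]$. Then $(y,\ell)\in W$, so $p:=y/\mu$ lies in $P$ and $|p|_A<\ell\leq t$. Let $v'$ be the supremum of the times in $[u,v]$ at which $\dot x\neq0$. Then $x(v)=x(v')$ is within $\tau$ of $h_{v'}(p)$, so $|x(v)|_A\leq\alpha(t)+2\tau$. Thus $\lv{z(v)}\leq\alpha_1(t)$ in phases 2 and 3. For any times $u\leq v$ in the concatenation of the four phases, we obtain
\begin{equation}\label{eq:estimate}
\lv{z(v)}\leq\alpha_2\big(\max\{\lv{z(u)},\tau\}\big).
\end{equation}

Reparametrize time smoothly so that the phases take place in disjoint compact subintervals of $(0,1)$. Then multiply the field by a smooth function of $z$ that is $0$ on $\{\lv z\leq\tau/2\}$ and $1$ on $\{\lv z\geq\tau\}$, and call the result $g$. A solution of the new equation solves the old one as long as $\lv z\geq\tau$. So \eqref{eq:estimate} persists: apply it from the last time in $[u,v]$ at which $\lv z\leq\tau$, or from $u$ if there is none. Points with $\lv z\leq\tau/2$ are now at rest, which gives (i). Every solution starting in $K$ reaches $\{\lv z\leq\tau\}$, so \eqref{eq:estimate} gives $\lv{z(1)}\leq\alpha_2(\tau)<\eta$.
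\end{proof}

\begin{theorem}[Realization]\label{thm:converse}
For a non-empty closed set $A\subseteq\R^n$, the following are equivalent:
\begin{enumerate}[(i)]
\item the metric space $A$ is $\Fd$-movable;
\item $A\times\{0\}\times\R\subseteq\R^n\times\R^{n+1}\times\R$ is uniformly asymptotically stable under some smooth, forward complete vector field;
\item for some $m\geq0$, the set $A\times\{0\}\times\R\subseteq\R^n\times\R^m\times\R$ is a closed attractor of some semiflow.
\end{enumerate}
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). By Lemma~\ref{lem:movable}, $A\times\{0\}\times\R$ is $\Fd$-movable in $\R^{n+m+1}$. Neither $x\mapsto(x,0,0)$ nor the projection onto $\R^n$ increases the distance to the respective set. So $A$ is $\Fd$-movable in $\R^n$, and Lemma~\ref{lem:movable} gives (i).

(i)$\Rightarrow$(ii). By Lemma~\ref{lem:movable}, we may use Lemma~\ref{lem:steer}. For $j\geq0$, choose recursively closed balls $Z_0\subseteq Z_1\subseteq\cdots$ exhausting $\R^{2n+1}$ and fields $g_j$, as follows. The field $g_j$ is given by Lemma~\ref{lem:steer} for $K_j:=Z_j\cap\{\lv z\leq b\}$ and $\eta=b/(j+1)$, and $Z_{j+1}$ contains the support of $g_j(\cdot,u)$ for all $u$. Put $g(z,s):=g_j(z,s-j)$ on the \textit{stage} $s\in[j,j+1]$, and $g:=0$ for $s\leq0$. This field is smooth and its solutions exist for all $s$. If $z(j)\in K_j$, then $z(j+1)\in K_{j+1}$ and $\lv{z(j+1)}<b/(j+1)$. By induction, we then have
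\begin{equation}\label{eq:rate}
\lv{z(s)}\leq\beta(b/\lfloor s\rfloor)\qquad\text{for all }s\geq j+1.
\end{equation}

\textit{Attraction.} Fix $a>0$ with $\beta(a)\leq b$, and consider a solution with $t:=\lv{z(s_0)}\leq a$. If it is at rest after $s_0$, it lies in $K_j$ for large $j$. Otherwise, let $[j-1,j]$ be the first stage in which it moves after $s_0$. Then $z(j)\in Z_j$ and $\lv{z(j)}\leq\beta(t)\leq b$, so again $z(j)\in K_j$. In both cases \eqref{eq:rate} holds, while $\lv{z(s)}\leq\beta(\beta(t))$ on $[s_0,j+1]$.

\textit{Stability.} Given $\varepsilon>0$, choose an integer $J\geq2$ with $\beta(b/J)<\varepsilon$. Let $t\leq a$ be so small that the $J$-fold iterate of $\beta$ maps it below $\varepsilon$. For $s_0\leq s\leq J$, at most $J$ stages have acted, so $\lv{z(s)}<\varepsilon$. For $s\geq\max\{s_0,J\}$, the same follows from the two bounds in the previous paragraph. Thus $A\times\{0\}\times\R$ is a closed attractor of the autonomous field $(g,1)$ on $\R^{2n+2}$.

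\textit{Uniform attraction.} It remains to speed up the clock. Choose a continuous $\zeta:\R\to(0,\infty)$ with $\zeta(s)\to0$ as $s\to\pm\infty$, and $\zeta(s)\geq2\beta(b/\lfloor s\rfloor)$ for $s\geq1$. Let $\chi(z,s)\in[0,1]$ be smooth, equal to $1$ on $\{\zeta(s)\leq\lv z\leq a/2\}$ and equal to $0$ on $\{\lv z\leq\zeta(s)/2\}\cup\{\lv z\geq a\}$. The field
\[
\big(1+(1+s^2)\chi(z,s)\big)\,\big(g(z,s),1\big)
\]
has the same orbits as $(g,1)$. Along each orbit, $\chi=0$ for large $s$, since the orbit either stays in $\{\lv z\geq a\}$ or eventually obeys \eqref{eq:rate}. So the field is forward complete, and uniform stability is retained.

Take $a'>0$ such that orbits starting in $\{\lv z<a'\}$ stay in $\{\lv z<a/2\}$, and let $\delta>0$. Wherever such an orbit has $\lv z\geq\delta$, either $\zeta(s)>\delta$ or $\dot s>1+s^2$. As $\dot s\geq1$ everywhere, the time it spends in $\{\lv z\geq\delta\}$ is at most $\pi$ plus the measure of the bounded set $\{\zeta>\delta\}$. This bound does not depend on the orbit. Together with uniform stability, it gives uniform attraction.
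\end{proof}

\subsection{Relation to compact attractors and sets with positive reach}
Condition \eqref{eq:criterion} can often be verified locally.

\begin{corollary}[Uniformly locally contractible attractors]\label{cor:ulc}
Let $A$ be a closed attractor in an ANR that is ULC along $A$. If $A$ is an ANR that is ULC along itself, then $A$ is a strong deformation retract of $B(A)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(iv) with $A'=X'=A$ and the constant semiflow.
\end{proof}

An ANR is locally contractible, hence ULC along each compact subset. So, for compact attractors in ANRs, we recover the familiar criterion that $A$ be an ANR, \textit{cf}.~\cite{KR00,MB10,Jon24}.

In $\R^n$, the corollary covers closed sets with positive reach, which are treated in \cite[\S4.2]{Jon25}. Indeed, the nearest-point projection is a neighbourhood retraction, and projecting segments contracts $A\cap B_\delta(p)$ in $A\cap B_{2\delta}(p)$ for small $\delta$. It also covers sets whose reach may be zero, such as graphs of uniformly continuous maps $\R^k\to\R^{n-k}$, and the sets $K\times\R$, with $K$ a compact ANR, that arise from time-varying systems.

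\section{Discussion and open problems}\label{sec:end}
On ANRs that are ULC along the attractor, the answer to our question is affirmative (Theorem~\ref{thm:main}). For feedback design, this means that $A$ can be a global closed attractor on such a space $X$ only if $X$ is weakly equivalent to $\U(A)$. This condition needs no cofibration assumption, and it can fail even when $X$ strongly deformation retracts onto $A$ (Example~\ref{ex:obstruction}). We leave three problems open.
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:converse} realizes $A\times\{0\}\times\R$, not $A$ itself. Which closed sets are attractors without a clock, and how many auxiliary states are needed?
\item Which closed sets can be realized by bounded, globally Lipschitz vector fields? Our construction gives no such bounds.
\item Under which quantitative assumptions can the limits in \eqref{eq:criterion} be computed from Vietoris--Rips complexes of a sample of $A$?
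\end{enumerate}

\begin{thebibliography}{LYC22}
\bibitem[AS78]{AS78} V. Agaronjan and Yu. M. Smirnov. The shape theory for uniform spaces and the shape uniform invariants. \textit{Comment. Math. Univ. Carolin.} 19 (1978), 351--357.
\bibitem[Bor75]{Bor75} K. Borsuk. \textit{Theory of Shape}. PWN, 1975.
\bibitem[Dug51]{Dug51} J. Dugundji. An extension of Tietze's theorem. \textit{Pacific J. Math.} 1 (1951).
\bibitem[EH76]{EH76} D. A. Edwards and H. M. Hastings. \textit{\v{C}ech and Steenrod Homotopy Theories with Applications to Geometric Topology}. Springer, 1976.
\bibitem[FP90]{FP90} R. Fritsch and R. A. Piccinini. \textit{Cellular Structures in Topology}. Cambridge University Press, 1990.
\bibitem[GS93]{GS93} B. G\"unther and J. Segal. Every attractor of a flow on a manifold has the shape of a finite polyhedron. \textit{Proc. Amer. Math. Soc.} 119 (1993).
\bibitem[Has79]{Has79} H. M. Hastings. A higher-dimensional Poincar\'e--Bendixson theorem. \textit{Glas. Mat.} 14 (1979).
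\bibitem[Hat02]{Hat02} A. Hatcher. \textit{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem[Hu65]{Hu65} S.-T. Hu. \textit{Theory of Retracts}. Wayne State University Press, 1965.
\bibitem[Jon24]{Jon24} W. Jongeneel. On topological properties of compact attractors on Hausdorff spaces. \textit{European Control Conference}, 2024. arXiv:2310.13816.
\bibitem[Jon25]{Jon25} W. Jongeneel. On topological properties of closed attractors. arXiv:2511.10429, 2025.
\bibitem[KR00]{KR00} L. Kapitanski and I. Rodnianski. Shape and Morse theory of attractors. \textit{Comm. Pure Appl. Math.} 53 (2000), 218--242.
\bibitem[Kle55]{Kle55} V. L. Klee. Some topological properties of convex sets. \textit{Trans. Amer. Math. Soc.} 78 (1955).
\bibitem[LMO20]{LMO} S. Lim, F. M\'emoli and O. B. Okutan. Vietoris--Rips persistent homology, injective metric spaces, and the filling radius. arXiv:2001.07588, 2020.
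\bibitem[LYC22]{LYC22} B. Lin, W. Yao and M. Cao. On Wilson's theorem about domains of attraction and tubular neighborhoods. \textit{Systems Control Lett.} 167 (2022).
\bibitem[May99]{May99} J. P. May. \textit{A Concise Course in Algebraic Topology}. University of Chicago Press, 1999.
\bibitem[MB10]{MB10} E. Moulay and S. P. Bhat. Topological properties of asymptotically stable sets. \textit{Nonlinear Anal.} 73 (2010).
\bibitem[Mun84]{Mun84} J. R. Munkres. \textit{Elements of Algebraic Topology}. Addison-Wesley, 1984.
\bibitem[Qui73]{Qui73} J. B. Quigley. An exact sequence from the $n$th to the $(n-1)$-st fundamental group. \textit{Fund. Math.} 77 (1973).
\bibitem[SSG93]{SSG93} J. Segal, S. Spie\.{z} and B. G\"unther. Strong shape of uniform spaces. \textit{Topology Appl.} 49 (1993).
\end{thebibliography}

\end{document}
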